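# When is the second alternative void? Acute-angled polyhedra and the superiorization guarantee question of Dynamic String-Averaging in the inconsistent case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent theorem of alternatives for the General Dynamic String-Averaging (GDSA) method leaves open the possibility that the superiorized algorithm ends with a larger objective function value than the unperturbed one. We ask which problems exclude this possibility for all starting points and all linear objectives. For general operators and arbitrary step-sizes, it is excluded exactly when every iteration preserves the nearest point of the target set. Our main result concerns systems of linear equations and inequalities, possibly inconsistent, and a single, arbitrarily prescribed, sequence of step-sizes. If this sequence never fails, then the target set is an acute-angled polyhedron. For the simultaneous projection method without over-relaxation we classify all systems. Either every step-size sequence carries the guarantee or none does, and a condition on the normals decides which. We also determine the convex objectives that carry the guarantee for small step-sizes on every line.

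## 1 Introduction

The Superiorization Methodology (SM) inserts summable objective function reduction steps between the iterations of a feasibility-seeking algorithm. Its guarantee question asks when the limit $y$ of the resulting sequence satisfies $\phi(y)\le\phi(x)$. Here $\phi$ is the objective function and $x$ is the limit of the unperturbed algorithm from the same starting point.

For linear objectives there is favorable numerical evidence, with consistent [6] and with inconsistent [9] constraints. The theory is partial. Strict Fejér monotonicity of superiorized sequences was proved in [8] and extended in [2, 3], but it does not compare $\phi(y)$ with $\phi(x)$. A probabilistic analysis appears in [7], an example of failure in [1], and a condition that forces a given run to fail in [5].

Barshad and Censor [4, Theorem 3.2] showed that a strongly convergent superiorized GDSA run obeys one of two alternatives. Either $\phi(y)\le\phi(x)$, or $\phi(y)>\phi(x)$ and the distances between the two runs eventually decrease strictly. The sufficient conditions that they derive refer to the entire runs. They verify them in an inconsistent example with two parallel lines and a linear objective, where *arbitrary* step-sizes succeed [4, Example 3.5].

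We ask what it is about these constraints that rules out the second alternative, and which other constraints do the same. Let $C$ be the target set of the method. Call a step-size sequence *safe* if $\phi(y)\le\phi(x)$ for every starting point and every linear $\phi$. We prove the following.

- All step-size sequences are safe if and only if every iteration preserves the metric projection onto $C$. More generally, if the loss is at most $\kappa$ per unit of total step-size, then the unperturbed method finds a nearest point of $C$ up to the factor $1+2\kappa$. The constant $2$ is optimal (Theorem 3.1, Example 3.14).
- Consider projections onto half-spaces and hyperplanes. If even one sequence is safe, then $C$ is acute-angled (Theorem 3.5). This covers any fixed strings and weights, over-relaxation, redundancy and inconsistency. In particular, no sequence is safe if $C$ has more than $2\dim C$ facets.
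- For the simultaneous method without over-relaxation, safety does not depend on the step-sizes, and we characterize it for every linear system (Theorem 3.8).
- In dimension at least three, only nondecreasing functions of a linear form or of the distance to a point carry the guarantee for small step-sizes on every line (Theorem 3.11).

Several ingredients have precedents. The limits obtained by switching off the perturbations, and the relevance of monotonicity to them, were considered by Censor and Levy [7]. The case $\kappa=0$ of Theorem 3.1 is akin to the fact that sunny nonexpansive retractions in Hilbert space are metric projections [12]. Lemma 3.2 adapts the classical argument that all cycles of a product of projections have the same difference vectors [13]. Lemma 3.7 is a geometric form of the least-element argument for $Z$-matrices [10]; see [14] for two half-spaces. The main new step is to obtain necessary conditions on the constraints from a single step-size sequence, whose terms cannot be made small or large at will.

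Our negative results are worst-case statements. They give open sets of failing data, do not estimate the size of these sets, and so are compatible with the success of the SM in experiments.

Section 2 fixes the setting. Section 3 contains the results and ends with examples.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space and $\mathbb N=\{0,1,\dots\}$. For a nonempty closed convex set $D$ we write:

- $P_D$ for the metric projection onto $D$, and $d(\cdot,D)$ for the distance to $D$;
- $N_D(z):=\{v\mid\langle v,z'-z\rangle\le0\text{ for all }z'\in D\}$ for the normal cone at $z\in D$.

Thus $P_Du=z$ if and only if $u\in z+N_D(z)$. The projection $P=P_D$ is firmly nonexpansive, that is,
$$\|Pu-Pu'\|^2+\|(u-Pu)-(u'-Pu')\|^2\le\|u-u'\|^2.\tag{2.1}$$

We use the setting of [2, 4]. For $i=1,\dots,m$, let $U_i$ be an $\alpha_i$-relaxation of a firmly nonexpansive operator, with $\alpha_i\in(0,2]$. For each $k$, let $\Omega_k$ be a nonempty set of strings $t=(t(1),\dots,t(q_k))$ of indices, where $q_k\le M$. The strings have positive weights $\omega_k(t)$ with sum one. Put
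$$S_k:=\sum_{t\in\Omega_k}\omega_k(t)\,U_{t(q_k)}\cdots U_{t(1)},\qquad T_k:=Id+\lambda_k(S_k-Id).$$
Here $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$ for some $\varepsilon>0$, and $\rho:=\min\{1,M^{-1}\min_i(2-\alpha_i)/\alpha_i\}$. For projections, strings of unequal lengths are covered by repeating the last index.

We assume that each operator in the sequence $\{S_k\}$ recurs with bounded gaps (limsup-admissibility), and that the *target set*
$$C:=\bigcap_{k\in\mathbb N}\operatorname{Fix}T_k$$
is nonempty. We then call $\{T_k\}$ a *scheme*. The operators $U_i$ need not have a common fixed point.

A *step-size sequence* is a sequence $\beta=\{\beta_k\}$ of positive numbers with $B:=\sum_k\beta_k<\infty$.

**Algorithm 2.1.** Given a scheme, a continuous convex function $\phi$, a step-size sequence and $x^0=y^0\in\mathcal H$, set
$$x^{k+1}:=T_kx^k,\qquad y^{k+1}:=T_k(y^k+\beta_kv^k).$$
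Here $v^k:=0$ if $0\in\partial\phi(y^k)$. Otherwise $v^k:=-s^k/\|s^k\|$ for some $s^k\in\partial\phi(y^k)$.

Several perturbation steps per iteration are allowed in [4]. For a linear objective they merge into one.

**Theorem 2.2** ([2, Lemma 4.7 and Theorem 4.8]). *The operator $Id+\lambda(S_k-Id)$ is nonexpansive for $0<\lambda<1+\rho$. Both sequences of Algorithm 2.1 converge weakly to points of $C$.*

In particular, $C$ is closed and convex. We denote the two limits by $x$ and $y$, and say that the run *fails* if $\phi(y)>\phi(x)$. Under strong convergence this is exactly the second alternative of [4].

Every tail $\{T_{j+k}\}_{k}$ is a scheme with the same target set. Let $Q_ju$ be the limit of its unperturbed run from $u$, and put $Q:=Q_0$. We normalize linear objectives as $\phi_v:=-\langle v,\cdot\rangle$ with $\|v\|=1$, so that $v^k=v$. For a given $\beta$, let $Y(u,v)$ be the superiorized limit from $u$.

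By nonexpansivity, changing the perturbations moves the limit by at most the sum of the norms of the changes. In particular,
$$\|Y(u,v)-Qu\|\le B,\qquad\|Y(u,v)-Y(u',v')\|\le\|u-u'\|+B\|v-v'\|.\tag{2.2}$$

**Definition 2.3.** A step-size sequence is *safe* for a scheme if $\langle v,Y(u,v)-Qu\rangle\ge0$ for all $u$ and all unit vectors $v$. The *loss ratio* of the scheme is the least $\kappa\ge0$ such that $\phi_v(y)-\phi_v(x)\le\kappa B$ for all $x^0$, $v$ and $\beta$.

By (2.2), $\kappa\le1$, and a sequence that is not safe fails on a nonempty open set of pairs $(x^0,v)$.

**Definition 2.4.** Let $D\subset\mathbb R^N$ be a nonempty polyhedron. Take its facets relative to its affine hull, and their outer unit normals $n_j$ in $\operatorname{span}(D-D)$. We call $D$ *acute-angled* if $\langle n_i,n_j\rangle\le0$ for all $i\ne j$.

These polyhedra were studied by Coxeter [11]; the bounded ones are products of simplices. Two facets are *adjacent* if they meet in a nonempty face of dimension $\dim D-2$. The next fact is classical, and we include its short proof.

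**Lemma 2.5.** *If $\langle n_i,n_j\rangle\le0$ for all pairs of adjacent facets, then $D$ is acute-angled.*

**Proof.** We may assume that $D$ is full-dimensional, with irredundant description $\langle n_j,\cdot\rangle\le c_j$. Within its hyperplane, facet $i$ is cut out by the inequalities of the adjacent facets $l$. Let $j\neq i$ be nonadjacent to $i$. Inequality $j$ holds on facet $i$, so Farkas' lemma gives $\mu\in\mathbb R$ and $\mu_l\ge0$ with
$$n_j=\mu n_i+\sum_l\mu_ln_l,\qquad c_j\ge\mu c_i+\sum_l\mu_lc_l.$$
If $\mu\ge0$, inequality $j$ would be redundant. Hence $\langle n_i,n_j\rangle\le\mu<0$. ∎

## 3 Necessary and sufficient conditions for the guarantee question

### 3.1 General operators

We first allow all step-size sequences.

**Theorem 3.1.** *Let a scheme have loss ratio $\kappa$. Then*
$$\|u-Q_ju\|\le(1+2\kappa)\,d(u,C)\quad\text{for all }u\in\mathcal H,\ j\in\mathbb N.\tag{3.1}$$
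*Moreover, the following are equivalent.*

(i) *Every step-size sequence is safe.*

(ii) *$Q_j=P_C$ for all $j$.*

(iii) *$P_CT_k=P_C$ for all $k$.*

(iv) *Every run with a linear objective satisfies $\phi_v(y)\le\phi_v(x)-\|y-x\|^2/B$.*

**Proof.** Let $u\notin C$, $q:=Q_ju$ and $z\in C$. Start at $z$, so that $x=z$. Take $v:=(u-z)/\|u-z\|$ and $\beta_j:=\|u-z\|$, and let the other step-sizes have sum $\eta$. Then $\|y-q\|\le\eta$. Letting $\eta\to0$ in the definition of $\kappa$ gives
$$\langle u-z,z-q\rangle\le\kappa\|u-z\|^2.\tag{3.2}$$

Put $p:=P_Cu$, and write $u-p=re$ and $u-q=r'e'$ with unit vectors $e,e'$ and $r,r'>0$. Choose $z:=(r'p+rq)/(r+r')\in C$, the foot of the angle bisector from $u$. Then
$$u-z=\frac{rr'}{r+r'}(e+e'),\qquad z-q=\frac{r'}{r+r'}(r'e'-re).$$
Since $\langle e+e',r'e'-re\rangle=\frac12(r'-r)\|e+e'\|^2$, the left side of (3.2) equals $\frac{r'-r}{2r}\|u-z\|^2$. As $u\ne z$, we obtain $r'\le(1+2\kappa)r$. This proves (3.1), which is trivial for $u\in C$.

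Condition (i) means $\kappa=0$, so it implies (ii). Since $Q_k=Q_{k+1}T_k$, (ii) implies (iii). Clearly (iv) implies (i).

Assume (iii) and set $p^k:=P_Cy^k$. For any objective,
$$p^{k+1}=P_C(y^k+\beta_kv^k).\tag{3.3}$$
Thus $\|p^{k+1}-p^k\|\le\beta_k$, and $\{p^k\}$ converges strongly. Passing to the limit in $\langle y^k-p^k,y-p^k\rangle\le0$ shows that its limit is $y$. The same argument without perturbations gives $x=p^0$. For $\phi=\phi_v$, firm nonexpansivity and the Cauchy–Schwarz inequality yield
$$\langle v,y-x\rangle=\sum_k\langle v,p^{k+1}-p^k\rangle\ge\sum_k\frac{\|p^{k+1}-p^k\|^2}{\beta_k}\ge\frac{\|y-x\|^2}{B}.$$
This is (iv). ∎

### 3.2 Linear systems and a single step-size sequence

The preceding proof tailors the step-sizes to the point $u$, so a well-chosen sequence might still be safe when (iii) fails. We now examine this possibility.

Let $\mathcal H=\mathbb R^N$ and $U_i=P_{H_i}$. Each $H_i$ is a half-space $\{\langle a_i,\cdot\rangle\le b_i\}$ or a hyperplane $\{\langle a_i,\cdot\rangle=b_i\}$, with $\|a_i\|=1$. We call the scheme *linear* if, in addition,
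$$\text{every index occurs in a string of }\Omega_0,\quad\text{and}\quad\operatorname{Fix}T_0=C.$$
The second requirement is automatic when the strings and weights do not depend on $k$. For consistent systems it follows from the first. Through Corollary 3.9, all schemes are linear. Set
$$V:=\operatorname{span}(C-C),\qquad J:=\{i\mid a_i\notin V^\perp\}.$$
For $i\notin J$, the operator $U_i$ commutes with translations by vectors of $V$.

A *stage* is a pair $\sigma=(t,l)$ with $t\in\Omega_0$ and $1\le l\le q_0$. We write $U_\sigma,H_\sigma,a_\sigma,b_\sigma$ for the data of the index $t(l)$. We put $W_\sigma:=U_{t(l-1)}\cdots U_{t(1)}$, which is $Id$ when $l=1$. The stage *fires* at $u$ if $W_\sigma u\notin H_\sigma$. It is *transversal* if $t(l)\in J$.

**Lemma 3.2.** *Suppose that $T_0$ preserves distances on a set $G$. Then, for every stage $\sigma$, the map $W_\sigma-Id$ is constant on $G$. If $\sigma$ fires at some point of $G$, then $a_\sigma\perp G-G$.*

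**Proof.** Let $u,u'\in G$ and $\lambda_0<\lambda<1+\rho$. The operator $T_0$ is a proper convex combination of $Id$ and the nonexpansive operator $Id+\lambda(S_0-Id)$. Strict convexity of the norm therefore gives $S_0u-S_0u'=u-u'$.

Hence every string operator preserves the distance between $u$ and $u'$, and so does every successive projection within a string. By (2.1), $U_\sigma$ displaces $W_\sigma u$ and $W_\sigma u'$ by the same vector. This proves the first assertion. If that vector is nonzero, both images lie on the hyperplane $\langle a_\sigma,\cdot\rangle=b_\sigma$, and their difference is $u-u'$. ∎

**Lemma 3.3.** *No transversal stage fires on $C$, and $H_i$ is a half-space for each $i\in J$. For every $z\in C$,*
$$C=\{z+\xi\mid\xi\in V,\ W_\sigma z+\xi\in H_\sigma\text{ for all transversal }\sigma\}.\tag{3.4}$$
*In particular, $C$ is a polyhedron.*

**Proof.** Lemma 3.2 with $G=C$ gives the first assertion and the inclusion "$\subset$". A hyperplane that contains a translate of $C$ has its normal in $V^\perp$, which gives the second assertion.

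If $z+\xi$ belongs to the right side of (3.4), induction along each string shows that the images of $z+\xi$ and $z$ always differ by $\xi$. Hence $T_0(z+\xi)=z+\xi$, and $z+\xi\in C$. ∎

The next lemma is our only use of safety.

**Lemma 3.4.** *Let $\beta$ be safe. Let $G\subset C$, a unit vector $v$ and a vector $h$ satisfy $v\in N_C(z)$ and $Q(z+h)=z$ for all $z\in G$. Then $T_0$ preserves distances on $G+h+\beta_0v$. Consequently, every stage $\sigma$ that fires at a point of this set has $a_\sigma\perp G-G$.*

Note that the hypothesis on $Q$ always holds for $h=0$.

**Proof.** Let $z\in G$ and $y:=Y(z+h,v)$. We claim that $y=z$. For small $\epsilon>0$, let $v_\epsilon$ be the normalization of $v-\epsilon(y-z)$, and put $y_\epsilon:=Y(z+h,v_\epsilon)\in C$. By safety, and since $v\in N_C(z)$,
$$0\le\langle v-\epsilon(y-z),y_\epsilon-z\rangle\le-\epsilon\langle y-z,y_\epsilon-z\rangle.$$
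By (2.2), $y_\epsilon\to y$ as $\epsilon\to0$. Thus $\|y-z\|^2\le0$, as claimed.

Now let $z,z'\in G$. The distance between the superiorized runs from $z+h$ and $z'+h$ is nonincreasing. It starts at $\|z-z'\|$ and, by the claim, tends to $\|z-z'\|$. Hence the first iteration preserves it. Lemma 3.2 gives the last assertion. ∎

We can now prove the main result.

**Theorem 3.5.** *If a linear scheme has a safe step-size sequence, then its target set is acute-angled.*

**Proof.** Let $\beta$ be safe, and suppose that $C$ is not acute-angled. By Lemma 2.5, there are adjacent facets $G_1,G_2$ whose normals $n_1,n_2\in V$ satisfy $\langle n_1,n_2\rangle>0$. Fix $z$ in the relative interior of $G_1\cap G_2$. Then $N_C(z)=\operatorname{cone}\{n_1,n_2\}+V^\perp$, and therefore
$$a\in N_C(z)\setminus V^\perp\quad\Longrightarrow\quad\langle a,n_1\rangle>0\ \text{ and }\ \langle a,n_2\rangle>0.\tag{3.5}$$

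We shall find unit vectors $v_j\in\mathbb R_+n_j+V^\perp$, $j=1,2$, and one transversal stage that fires at both points $z+\beta_0v_j$. By Lemma 3.4, its normal is then orthogonal to $G_1-G_1$ and to $G_2-G_2$. Together these sets span $V$, which contradicts transversality.

Call $h\in V^\perp$ *neutral* if $\|h\|\in\{0,\beta_0\}$. For neutral $h$, the operator $T_0$ preserves distances on $C+h$. This is trivial for $h=0$, and otherwise it is Lemma 3.4 with $G=C$ and direction $h/\beta_0$. By Lemma 3.2, every transversal $\sigma$ then satisfies
$$W_\sigma(z+h)+z'-z=W_\sigma(z'+h)\in H_\sigma\quad\text{for all }z'\in C.\tag{3.6}$$
Say that a transversal stage $\sigma$ is *tight at* $h$ if $\langle a_\sigma,W_\sigma(z+h)\rangle=b_\sigma$. In that case (3.6) gives $a_\sigma\in N_C(z)$, so (3.5) applies to $a_\sigma$.

Since $z$ lies on the relative boundary of $C$, (3.4) shows that some transversal stage is tight at $0$. Fix such a stage $\sigma$ that is the first one in its string.

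*Case 1: $V=\mathbb R^N$.* All stages are transversal and none fires at $z$. Thus $z$ is interior to the half-spaces that precede $\sigma$ in its string, and lies on the boundary of $H_\sigma$.

Take $v_j:=n_j$ and follow $z+\beta_0n_j$ along the string. Suppose that the current point is $z+sn_j$ with $s>0$, and that a stage preceding $\sigma$ fires. By Lemma 3.4, its normal is parallel to $n_j$. As $z$ is interior to its half-space, the new point is $z+s'n_j$ with $0<s'<s$.

Hence $W_\sigma(z+\beta_0n_j)=z+s_jn_j$ with $s_j>0$. By (3.5), $\sigma$ fires at $z+\beta_0n_j$ for both $j$.

*Case 2: $V\ne\mathbb R^N$.* We first find a neutral $h\ne0$ at which $\sigma$ is tight. For each nontransversal stage $\pi$ preceding $\sigma$ in its string, define
$$F_\pi:V^\perp\to V^\perp,\qquad F_\pi(h):=U_\pi(W_\pi z+h)-U_\pi(W_\pi z).$$
These maps are monotone and nonexpansive, and they fix $0$. Let $R$ be their composition in the order of the string ($R=Id$ if there are none). By (3.6), transversal stages fire neither at $z$ nor at $z+h$ when $h$ is neutral. Therefore
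$$W_\sigma(z+h)=W_\sigma z+R(h)\quad\text{for neutral }h.\tag{3.7}$$

For $0<\eta<1$, let $R_\eta$ be the composition with each $F_\pi$ replaced by $(1-\eta)F_\pi+\eta Id$. These factors are strongly monotone and nonexpansive. So $R_\eta$ is a nonexpansive homeomorphism of $V^\perp$ that fixes $0$.

Choose a unit vector $e\in V^\perp$ with $\langle a_\sigma,e\rangle\ge0$. The curve $s\mapsto R_\eta^{-1}(se)$, $s\ge0$, starts at $0$ and satisfies $\|R_\eta^{-1}(se)\|\ge s$. It thus contains a point $h_\eta$ of norm $\beta_0$, and $\langle a_\sigma,R_\eta(h_\eta)\rangle\ge0$.

As $\eta\to0$, $R_\eta\to R$ uniformly on bounded sets. A cluster point $h$ of the points $h_\eta$ therefore has $\|h\|=\beta_0$ and $\langle a_\sigma,R(h)\rangle\ge0$. By (3.6) and (3.7), $\sigma$ is tight at $h$.

Let $\tau$ be the first transversal stage of the same string that is tight at $h$. The transversal stages before $\tau$ hold with strict inequality at $z+h$, and the other stages commute with translations along $V$. Hence, for small $\epsilon>0$,
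$$W_\tau(z+h+\epsilon n_j)=W_\tau(z+h)+\epsilon n_j.$$
Define unit vectors $v_j$ by $\beta_0v_j:=(1-\epsilon^2/\beta_0^2)^{1/2}h+\epsilon n_j$. Then $\beta_0v_j=h+\epsilon n_j+O(\epsilon^2)$. Since $W_\tau$ is nonexpansive,
$$\langle a_\tau,W_\tau(z+\beta_0v_j)\rangle=b_\tau+\epsilon\langle a_\tau,n_j\rangle+O(\epsilon^2).$$
By (3.5), $\tau$ fires at both points $z+\beta_0v_j$ when $\epsilon$ is small. This completes the proof. ∎

**Corollary 3.6.** *If $C$ has more than $2\dim C$ facets, then for every step-size sequence the second alternative holds on a nonempty open set of pairs $(x^0,v)$.*

**Proof.** A Euclidean space of dimension $r$ contains at most $2r$ unit vectors with pairwise nonpositive inner products [15]. Apply Theorem 3.5 and (2.2). ∎

For a converse we need a condition on the constraints themselves.

> **Condition (A).** Each $a_i$ lies in $V$ or in $V^\perp$, and any two normals in $V$ are equal or have a nonpositive inner product.

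**Lemma 3.7.** *If (A) holds and $\lambda_k\le1$ for all $k$, then $P_CT_k=P_C$ for all $k$.*

**Proof.** Let $p\in C$. Only nontransversal stages fire at $p$, so $W_\sigma p-p\in V^\perp$ for all $\sigma$. By (A) and (3.4), $C=(p+V)\cap\bigcap_{i\in J}H_i$. Hence
$$N_C(p)=\operatorname{cone}\{a_j\mid j\in J(p)\}+V^\perp,\qquad J(p):=\{j\in J\mid\langle a_j,p\rangle=b_j\}.$$

Each $T_k$ is a convex combination of $Id$ and of products of the $U_i$. It thus suffices to show that every $U_i$ maps the convex set $p+N_C(p)$ into itself. This is clear for $i\notin J$.

Let $i\in J$ and $u=p+\sum_{j\in J(p)}\mu_ja_j+h$, with $\mu_j\ge0$ and $h\in V^\perp$. Then $U_iu=u-ra_i$, where, by (A),
$$r=\max\{0,\langle a_i,u\rangle-b_i\}\le\sum_{j\in J(p),\ a_j=a_i}\mu_j.$$
So $U_iu\in p+N_C(p)$. ∎

By the *simultaneous method* we mean the scheme with $S_k=\sum_i\omega_iU_i$ for fixed positive weights. Its target set is the set of minimizers of $\sum_i\omega_id(\cdot,H_i)^2$.

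**Theorem 3.8.** *Let $\lambda_k\le1$ for all $k$, and assume one of the following.*

(a) *The scheme is the simultaneous method for an arbitrary system of half-spaces and hyperplanes.*

(b) *The scheme is any linear scheme for half-spaces whose intersection has nonempty interior and none of which is redundant.*

*If (A) holds, then every step-size sequence is safe. Otherwise none is.*

**Proof.** The first assertion follows from Lemma 3.7 and Theorem 3.1. Let $\beta$ be safe; we prove (A).

In case (b), $C\supset\bigcap_iH_i$, so $V=\mathbb R^N$. Lemma 3.3 then gives $C=\bigcap_iH_i$. The $a_i$ are the facet normals of $C$, and Theorem 3.5 yields (A).

In case (a), the stages are the indices, and $i$ fires at $u$ exactly when $u\notin H_i$. By Lemma 3.3, $C\subset H_i$ for $i\in J$. We extend these inclusions outward in increments of $\beta_0$.

*Step 1: $a_i\in V$ for $i\in J$.* We show by induction on $r\in\beta_0\mathbb N$ that
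$$C+h\subset H_i\quad\text{for all }i\in J\text{ and }h\in V^\perp\text{ with }\|h\|\le r.$$
Assume this for $r$, and let $z\in C$. On the ball of radius $r$ about $z$ in $z+V^\perp$, only constraints with normals in $V^\perp$ are violated. Each $T_k$ is nonexpansive and fixes $z$, so it maps this ball into itself. The ball meets $C$ only in $z$. Thus $Q(z+rv)=z$ for every unit vector $v\in V^\perp$.

Lemma 3.4 with $G=C$ and $h=rv$ now gives $C+(r+\beta_0)v\subset H_i$ for $i\in J$. Convexity of $H_i$ completes the induction. Therefore $C+V^\perp\subset H_i$, which forces $a_i\in V$.

*Step 2: if $n$ is the normal of a facet $G$ of $C$, and $i\in J$ has $a_i\ne n$, then $\langle a_i,n\rangle\le0$.* We show by induction on $r\in\beta_0\mathbb N$ that $G+[0,r]n\subset H_i$ for all such $i$.

Assume this for $r$, and let $z\in G$ and $0\le s\le r$. Every index with $a_i\neq n$, whether in $J$ or not, satisfies $U_i(z+sn)=U_iz+sn$. If $a_i=n$, then $U_i(z+sn)=U_iz+s_in$ with $0\le s_i\le s$. Since $T_kz=z$ and $\lambda_k\le1$, each $T_k$ maps the segment $z+[0,r]n$ into itself. The segment meets $C$ only in $z$, so $Q(z+rn)=z$.

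By Lemma 3.4 and Step 1, a constraint $i\in J$ violated somewhere on $G+(r+\beta_0)n$ has $a_i=\pm n$. The minus sign is impossible because $G\subset H_i$. Convexity completes the induction. The inclusion $G+\mathbb R_+n\subset H_i$ gives $\langle a_i,n\rangle\le0$.

*Step 3.* Let $i\in J$. The vector $a_i$ lies in $V$, and $\langle a_i,\cdot\rangle$ is bounded above on $C$. By Farkas' lemma, $a_i$ is a nonnegative combination of facet normals, so it has a positive inner product with one of them. By Step 2, it equals that normal. Thus every $a_i$ with $i\in J$ is a facet normal, and Step 2 gives (A). ∎

**Corollary 3.9.** *In case (a), suppose that the system is inconsistent, that its normals span $\mathbb R^N$, and that they cannot be split into two nonempty mutually orthogonal groups. Then a safe sequence exists if and only if $C$ is a single point, in which case always $y=x$.*

**Proof.** Since $C\subset H_i$ for $i\in J$, inconsistency implies that some index is outside $J$. Under (A), the absence of a splitting forces $J=\emptyset$, and hence $V=\{0\}$. The converse is trivial. ∎

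The obstruction also appears at the corners of nonlinear problems.

**Corollary 3.10.** *Let $U_i=P_{C_i}$, where the closed convex sets $C_i\subset\mathbb R^N$ have a common interior point and a unique supporting half-space at each boundary point. Let every index occur in $\Omega_0$. If all step-size sequences are safe, then every tangent cone of $C=\bigcap_iC_i$ is acute-angled.*

**Proof.** Let $z$ be a boundary point of $C$. The tangent cone $K_i$ of $C_i$ at $z$ is a half-space or $\mathbb R^N$, and that of $C$ is $K=\bigcap_iK_i$. At a point of a closed convex set, the directional derivative of the projection is the projection onto the tangent cone [16].

Differentiate the identity $P_CT_0=P_C$ at $z$, using the chain rule for Lipschitz maps. We get $P_KT'=P_K$, where $T'$ is obtained from $T_0$ by replacing each $P_{C_i}$ with $P_{K_i}$. Delete the identity factors, and absorb any empty strings by decreasing the relaxation parameter. The constant sequence $T'$ is then a linear scheme with target set $K$. Apply Theorems 3.1 and 3.5. ∎

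### 3.3 Nonlinear objectives

Our restriction to linear objectives loses little. Even exact projection onto a line admits only one further family.

**Theorem 3.11.** *Let $N\ge3$ and let $\phi:\mathbb R^N\to\mathbb R$ be convex. The following are equivalent.*

(i) *For every line $L$ and every $x^0$, there is $\delta>0$ such that no run with $T_k=P_L$ and $B<\delta$ fails.*

(ii) *Either $\phi=g(\langle c,\cdot\rangle)$ or $\phi=g(\|\cdot-c\|)$, where $c\in\mathbb R^N$ and $g$ is nondecreasing.*

*Moreover, let a scheme satisfy $P_CT_k=P_C$ for all $k$. Then no run with an objective of the first form fails. The same holds for the second form, provided that $\beta_k\le\|y^k-c\|$ whenever $v^k\ne0$.*

**Proof.** Assume (i). We may suppose that the open set $O$ of nonminimizers of $\phi$ is nonempty. Let $u\in O$ and $s\in\partial\phi(u)$. Let $e$ be a unit vector with $\langle s,e\rangle>0$, and let $z$ satisfy $z-u\perp e$.

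Take $L=z+\mathbb Re$, $x^0=u$ and $s^0=s$. Then $x=z$ and $y^1=z-\beta_0\langle s,e\rangle e/\|s\|$. Letting the sum of the later step-sizes tend to zero, we obtain $\phi(z-re)\le\phi(z)$ for all small $r>0$. Therefore
$$\langle s,e\rangle>0,\quad e\perp z-u\quad\Longrightarrow\quad\langle s',e\rangle\ge0\ \text{ for all }s'\in\partial\phi(z).\tag{3.8}$$

With $z=u$, this shows that all subgradients at $u\in O$ are positive multiples of one unit vector $\nu(u)$. The map $\nu$ is continuous on $O$, because $\partial\phi$ is locally bounded and has a closed graph.

For distinct $u,z\in O$, (3.8) forces the projections of $\nu(u)$ and $\nu(z)$ onto $(z-u)^\perp$ to be linearly dependent. Thus the lines $u+\mathbb R\nu(u)$ are pairwise coplanar, that is, they meet pairwise in projective space. If three of them had no common point, all of them would lie in the plane of those three. This is impossible, since they cover $O$ and $N\ge3$. So the lines are all parallel or all pass through one point.

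In the parallel case, $\nu=\pm c$ for a unit vector $c$. Suppose that $\nu(u)=c$ and $\nu(z)=-c$. By continuity we may assume that $z-u\notin\mathbb Rc$. The normalized projection $e$ of $c$ onto $(z-u)^\perp$ then violates (3.8). So we may take $\nu\equiv c$, and every point has a subgradient in $\mathbb R_+c$. It follows that $\phi(u')\ge\phi(u)$ whenever $\langle c,u'\rangle\ge\langle c,u\rangle$. This is the first form.

If the lines pass through a point $c$, then every $u\ne c$ has a subgradient in $\mathbb R(u-c)$. For $u,u'$ on a sphere about $c$ we have $\langle u-c,u'-u\rangle=-\frac12\|u'-u\|^2$. The subgradient inequality gives $|\phi(u')-\phi(u)|\le K\|u'-u\|^2$ on that sphere, for some constant $K$. Hence $\phi$ is constant on the sphere. By convexity, $\phi$ has the second form. This proves (ii).

For the last assertion, put $p^k:=P_Cy^k$. The proof of Theorem 3.1 gives $p^0=x$ and $p^k\to y$, so it suffices to show that $\phi(p^{k+1})\le\phi(p^k)$. For the first form, $v^k\in-\mathbb R_+c$, and this follows from (3.3) and the monotonicity of $P_C$.

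For the second form, translate $c$ to $0$. Put $p:=p^k$ and $p':=p^{k+1}$. Then $p'=P_C(\theta y^k)$ for some $\theta\in[0,1]$. Add the inequalities $\theta\langle y^k-p,p'-p\rangle\le0$ and $\langle\theta y^k-p',p-p'\rangle\le0$ to get
$$0\ge\langle p'-\theta p,p'-p\rangle\ge(\|p'\|-\theta\|p\|)(\|p'\|-\|p\|).$$
Hence $\|p'\|\le\|p\|$, as required.

It remains to deduce (i) for the second form. If $P_Lx^0=c$, then $y^k=c$ for all $k\ge1$. Otherwise the proviso holds for small $B$, because $\|y^k-P_Lx^0\|\le B$ for $k\ge1$, and $v^0=0$ if $x^0=c$. ∎

**Remark 3.12.** The assumption $N\ge3$ is needed. Let $\phi$ be the distance to a planar convex body of constant width. For any line $L$, the body has a double normal $D$ perpendicular to $L$. On each parallel to $L$, $\phi$ is minimal at the point of $D$. A small perturbation therefore moves $P_Ly^k$ toward $D\cap L$ or leaves it in place, and (i) holds.

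### 3.4 Examples

**Example 3.13.** Consider the lines $u_1=\pm1$ in $\mathbb R^2$ with equal weights, as in [4, Example 3.5]. Both normals lie in $V^\perp$, so (A) holds.

Theorem 3.8 also covers runs to which the sufficient conditions of [4] do not apply. Take $x^0=0$, $\lambda_k=1/2$, $v=(1,1)/\sqrt2$ and $\beta_k=8^{-k}$. Then $x^k=0$ and
$$\sqrt2\,y^k=\Big(\tfrac43\,2^{-k}(1-4^{-k}),\ \tfrac87(1-8^{-k})\Big).$$
So $2\|y^k-x^k\|^2=\frac{64}{49}+\frac{16}{9}4^{-k}+O(8^{-k})$, which is eventually strictly decreasing.

Now add the constraint $u_2\le\alpha u_1+\gamma$, again with equal weights and $\lambda_k\le1$. The target set is $\{0\}\times(-\infty,\gamma]$ for every $\alpha$. By Theorem 3.8, all step-size sequences are safe if $\alpha=0$, and none is safe if $\alpha\ne0$. Thus an acute-angled target set alone is not sufficient.

**Example 3.14.** Let $H_i=\{\langle a_i,\cdot\rangle\le0\}\subset\mathbb R^2$, $i=1,2$, where $\langle a_1,a_2\rangle=\cos\theta$ and $0<\theta<\pi/2$. Let $T_k=T:=U_2U_1$. Then $T$ maps into $C=H_1\cap H_2$, so $Q=T$.

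The map $T$ is continuous and piecewise linear. Its pieces are $Id$, $\Pi_1$, $\Pi_2$ and $\Pi_2\Pi_1$, where $\Pi_i$ is the projection onto $a_i^\perp$. Each piece $A$ satisfies $\langle v,Av\rangle\ge-\frac12\cos\theta(1-\cos\theta)$ for unit $v$. Since $y-x=\sum_k\big(T(y^k+\beta_kv)-Ty^k\big)$, we get
$$\kappa\le\tfrac12\cos\theta(1-\cos\theta)=\theta^2/4+O(\theta^4).$$
On the other hand, $d(a_2,C)=1$ and
$$\|a_2-Qa_2\|=(1+\sin^2\theta\cos^2\theta)^{1/2}=1+\theta^2/2+O(\theta^4).$$
Letting $\theta\to0$ shows that the constant $2$ in (3.1) cannot be decreased.

Here adaptive step-sizes within preassigned bounds do not help either. Let $e$ be the unit vector with $\langle e,a_2\rangle=0$ and $\langle e,a_1\rangle=-\sin\theta$. Take $x^0=0$ and a unit vector $v$ in the interior of $\operatorname{cone}\{a_1,a_2\}$. Then $x=0$ is the unique minimizer of $\phi_v$ on $C$. Neither projection decreases $\langle e,\cdot\rangle$, so
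$$\langle e,y\rangle\ge\beta_0\langle a_1,v\rangle\sin\theta+B\langle e,v\rangle.$$
Fix $\tau,\Delta>0$. If $v$ is close enough to $a_2$, the right side is positive for all sequences with $\beta_0\ge\tau$ and $B\le\Delta$, and all these runs fail. This includes both step-size strategies proposed at the end of [4].

Condition (A) can be checked before any superiorized run, since it involves only the normals and the affine hull of $C$. It holds for every system of linear equations, consistent or not. It also holds for boxes, for the simplex $\{u\ge0,\ \sum_iu_i\le1\}$ and for the order constraints $0\le u_1\le\dots\le u_N\le1$, each given by its natural inequalities. For these problems, every linear scheme with $\lambda_k\le1$ satisfies the estimate in Theorem 3.1(iv). When the target set of a linear scheme is not acute-angled, any guarantee for linear objectives must restrict the starting point or the objective, or let the step-sizes depend on them.
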